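# A Short Proof of Fast Convergence on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen's main theorem in *Learning Random Regular Graphs* states that random walks converge polynomially fast, in χ-square distance, on eight models of random regular graphs. We give a short and self-contained proof. A birthday argument shows that any two vertices have short walks of equal length to a common vertex, and one such pair of walks already contracts the chain quickly enough. The argument treats directed and undirected graphs of all degrees together. It uses no eigenvalues, no asymptotic enumeration and no separate proof of aperiodicity. It also removes the theorem's restriction on the degree of undirected graphs of even order.

## 1 Introduction

Learning a graph from random paths requires the random walk on it to converge in polynomial time. Angluin and Chen [2] studied this question for random automata, and Chen [7] extended the study to the models in Table 1. The argument in [7] treats irreducibility, aperiodicity and the convergence rate separately, with different tools for different models. These include a six-stage diameter analysis, three asymptotic enumeration formulas, several connectivity theorems and spectral bounds.

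| Model | Notation | Distribution |
|---|---|---|
| Out-regular multigraph | RMG⁺(s) | each vertex picks $s$ independent uniform out-neighbors |
| Out-regular simple graph | RSG⁺(s) | each vertex picks a uniform set of $s$ other vertices |
| In-regular graphs | RMG⁻(s), RSG⁻(s) | the two models above with all edges reversed |
| $s$-in $s$-out graphs | RMG±(s), RSG±(s) | sum of independent out-regular and in-regular graphs |
| Regular digraph | RDG(s) | uniform, with loops allowed and no parallel edges |
| Regular undirected graph | RG(s) | uniform and simple |

Table 1: The eight models

We replace these tools by one observation. About $\sqrt n$ endpoints of walks from $u$, and as many from $v$, suffice to produce a coincidence. This gives two walks of a common length $L$ with the same endpoint, each followed with probability at least $s^{-L}$. The chain therefore forgets its starting point on the time scale $Ls^L$, which turns out to be $o(sn)$. That is enough for the tightest bounds in the theorem. Only the models involving in-regular graphs need a further lemma, which is proved by two union bounds.

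### Related works

For RMG⁺(s), Grusho [14] found the giant closed component, Trakhtenbrot and Barzdin [19] bounded the diameter, and Balle [3] proved aperiodicity. Addario-Berry, Balle and Perarnau [1] determined the diameter asymptotically, and Quattropani and Sau [17] studied meeting times of walks. For RG(s) and RDG(s), much sharper rates than ours follow from eigenvalue bounds [9, 12, 18, 20] and cutoff theorems [5, 15]. Those proofs are considerably longer, and each concerns particular models and ranges of degrees. We know of no treatment of the whole theorem other than [7].

Our tools have classical origins. The contraction in Lemma 1 is Dobrushin's [11], and Cooper and Frieze [10] used it for binomial random digraphs. Growing two neighborhoods until they touch is the method of Bollobás and Fernandez de la Vega [4]. The opening move past short cycles is similar to one in [15]. Redistributing the neighbors of two vertices is known as a Curveball trade [6] and is close to Cook's shuffling [8]. We use it for crude conditional edge probabilities, of which much finer versions are known in sparser ranges (see [13]). The expansion count in Appendix C is of Pinsker's type [16]. Our contribution is to combine these ideas into one elementary argument that works in every degree. No result from these papers is assumed.

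Our proof also avoids two gaps in [7, Appendix C.2]. The inequality $1-\cos(\pi/n)>1/(n-1)$ used there fails for $n\ge4$, and the smallest nonzero Laplacian eigenvalue does not by itself control a non-lazy walk.

## 2 Random walks on random regular graphs

Section 2.1 fixes notation, and Section 2.2 states the theorem and its two main ingredients. Sections 2.3–2.5 deduce each case. The ingredients are proved in full in the appendices.

### 2.1 Preliminaries

Graphs have $n$ vertices, with $n$ large, and $s=s(n)$ is any degree for which the model is nonempty. Logarithms without a base are natural. *With high probability* means with probability $1-o(1)$. A vertex set is *closed* if no edge leaves it.

The random walk follows a uniformly chosen outgoing edge at each step. Let $P$ be its transition matrix and $\phi$ its stationary distribution, and put

$$\Delta_{\chi^2}(t)=\max_u\Bigg(\sum_{v:\,\phi(v)>0}\frac{(P^t(u,v)-\phi(v))^2}{\phi(v)}\Bigg)^{1/2}.$$

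The condition $\phi(v)>0$ matters only for RMG⁺(s) and RSG⁺(s), which may have transient vertices. We allow the walk to start at these too.

The *irreducible component* of an in-regular graph is its strongly connected component with more than $n/2$ vertices, whose existence we prove. Restricting the walk to it means deleting the other vertices.

Two vertices *meet at time $L$* if they have walks of length exactly $L$ ending at the same vertex. When all out-degrees are positive, they then meet at every later time.

### 2.2 The main theorem

**Theorem 1** *In each case below, with high probability the walk has a unique stationary distribution and satisfies $\Delta_{\chi^2}(t)\le e^{-k}$ for all $k\ge0$ and $t\ge t_0$.*

1. *RMG⁺(s) and RSG⁺(s), with $s\ge2$: $\;t_0=2C(C+1)sn^{1+C}(\log n+k)\log_s n$.*
2. *RDG(s), with $s\ge2$: $\;t_0=2s(n-1)(\log n+2k)$.*
3. *RG(s), with $s\ge3$: $\;t_0=s(n-1)(\log n+2k)$.*
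4. *RMG⁻(s) and RSG⁻(s), restricted to the irreducible component, with $s=\Omega\big([\log n/\log\log n]^{1/C'}\big)$ for a constant $C'\ge1$: $\;t_0=2C(C+1)s^Cn^{1+C}(\log n+k)\log_s n$.*
5. *RMG±(s) and RSG±(s), on the whole graph, with $s$ and $t_0$ as in case 4.*

*The constant $C>0$ is absolute in case 1 and depends only on $C'$ in cases 4 and 5.*

This is Theorem 1 of [7], except that for even $n$ case 3 no longer requires $s=o(\sqrt n)$ or $s>n/2$. The first ingredient is deterministic (Appendix A).

**Lemma 1** *Consider a Markov chain on at most $n$ states whose positive transition probabilities are at least $1/d$. Suppose all pairs of states meet at time $L\ge1$. Then the stationary distribution is unique, its least positive entry $\phi_*$ is at least $d^{-n}/n$, and $\Delta_{\chi^2}(t)\le e^{-k}$ whenever*

$$t\ \ge\ Ld^L\Big(k+2+\tfrac12\log\frac1{\phi_*}\Big).$$

The second is the birthday argument (Appendix B).

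**Theorem 2** *Let $G$ be RMG⁺(s), RSG⁺(s) or RDG(s) with $s\ge2$, or RG(s) with $s\ge3$. There is an integer $L\ge1$ with $s^{L-1}=O(n^{0.97})$ such that, with high probability, all pairs of vertices meet at time $L$.*

We make two reductions for cases 1, 4 and 5. First, since $s\log_s n\ge1$, it suffices to find a constant $C\ge1$ such that

$$\Delta_{\chi^2}(t)\le e^{-k}\quad\text{for all } t\ge n^C(k+1).\tag{1}$$

Second, we may assume $s\le n^4$. Larger degrees occur only in multigraphs. In RMG⁺(s) and RMG⁻(s), Chebyshev's inequality puts all $n^2$ edge multiplicities in $[s/2n,\,3s/2n]$, except with probability at most $4n^3/s=o(1)$. All transition probabilities in these graphs and in their sum are then at least $1/(3n)$. Lemma 1 with $L=1$ and $d=3n$ gives (1).

For $s\le n^4$, the time in Theorem 2 is $O(\log_s n)$. Moreover, if $d=s^{O(1)}$ and $L=O(\log_s n)$ in Lemma 1, then both $Ld^L$ and $\log(1/\phi_*)$ are $n^{O(1)}$. This gives the following criterion.

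**Corollary 1** *Let $s\le n^4$. If all out-degrees are at most $s^{O(1)}$ and all pairs meet at a time $O(\log_s n)$, then (1) holds.*

### 2.3 Fast convergence on RMG⁺(s) and RSG⁺(s)

All out-degrees equal $s$, so case 1 follows from Theorem 2 and Corollary 1. ■

### 2.4 Fast convergence on RMG⁻(s), RSG⁻(s), RMG±(s) and RSG±(s)

Here $s\to\infty$, so the following lemma applies (Appendix C).

**Lemma 2** *Let $G$ be RMG⁺(s) or RSG⁺(s) with $s\ge100$, and let $R=\lceil2\log_s n\rceil$. With high probability, (a) every vertex reaches more than $n/2$ vertices within $R$ steps, and (b) every finite distance is at most $2R$.*

**Degrees.** An out-degree $Y$ in either in-regular model is binomial with mean $s$. Thus $\mathbf E\,2^Y\le e^s$, and Markov's inequality gives $\Pr[Y\ge3(s+\log n)]\le n^{-2}$. With high probability, all out-degrees in cases 4 and 5 are therefore at most $4(s+\log n)\le s^{3C'}$.

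**The component.** Let $G$ be an out-regular graph satisfying the conclusions of Theorem 2 and Lemma 2, and let $S$ be the support of its stationary distribution. The set $S$ is closed. By Lemma 1, each of its vertices is reachable from everywhere. Hence $S$ is a strongly connected component, and $|S|>n/2$ by Lemma 2(a). In the reversed graph $G^\top$, the set $S$ is the irreducible component, and every vertex is reachable from it.

**Case 5.** The large components of the two summands intersect, so the sum is strongly connected. All pairs already meet at time $L$ in the out-regular summand. Corollary 1 applies.

**Case 4.** We work in $G$. Fix $r\in S$ and let $u,v\in S$, say with $i=\operatorname{dist}(r,u)\le j=\operatorname{dist}(r,v)$. Follow any walk of length $j-i$ from $r$ to a vertex $r'$. Since $r$ and $r'$ meet at time $L$, there are walks of lengths $L$ and $L+j-i$ from $r$ to one vertex $z\in S$.

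Continue both walks back to $r$ by a shortest path. Then continue the first to $v$ and the second to $u$, again by shortest paths. Both walks lie in $S$ and have length

$$L+\operatorname{dist}(z,r)+j\ \le\ L+4R.$$

Reversing them shows that $u$ and $v$ meet at time $L+4R=O(\log_s n)$ in $G^\top$ restricted to $S$. Corollary 1 applies. ■

### 2.5 Fast convergence on RDG(s) and RG(s)

The uniform distribution is stationary, so $\phi_*=1/n$. By Theorem 2 and Lemma 1 with $d=s$, it suffices to take

$$Ls^L\big(k+2+\tfrac12\log n\big)=O\big(sn^{0.97}\log n\big)\cdot(\log n+2k)$$

steps. For large $n$ this is less than $s(n-1)(\log n+2k)$. Cases 2 and 3 follow, which completes the proof of Theorem 1. ■

## 3 Discussion

The tightest case for the method is RG(3). A neighborhood there grows by a factor of 2 per step, while the probability of a walk falls by a factor of 3. Reaching $\sqrt n$ vertices thus costs a factor of about $n^{(\log_23)/2}$, and the proof succeeds because $3<2^2$. We have not optimized the constants. Since we use only one pair of walks for each pair of vertices, the method does not recover the logarithmic mixing times of [5, 15].

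## Appendix A Proof of Lemma 1

Any two rows of $P^L$ share mass at least $d^{-L}$. Two copies of the chain can therefore be coupled so that, in each block of $L$ steps, they coalesce with probability at least $d^{-L}$. Start one copy at $u$ and the other in a stationary distribution $\phi$. Then

$$\|P^t(u,\cdot)-\phi\|_1\le2(1-d^{-L})^{\lfloor t/L\rfloor}\le\exp\Big(2-\frac{t}{Ld^L}\Big).$$

In particular $\phi$ is unique. The stated rate follows from $\Delta_{\chi^2}(t)\le\phi_*^{-1/2}\max_u\|P^t(u,\cdot)-\phi\|_1$.

Finally, choose $x$ with $\phi(x)\ge1/n$. If $\phi(v)>0$, the convergence just proved shows that $v$ is reachable from $x$, and hence reachable in some number $\ell<n$ of steps. So $\phi(v)\ge\phi(x)P^\ell(x,v)\ge d^{-n}/n$. ■

## Appendix B Proof of Theorem 2

If $s>n/2$ in a model without parallel edges, any two out-neighborhoods intersect and $L=1$ works. We therefore assume $s\le n/2$, except in RMG⁺(s). An undirected edge counts as leaving and entering both of its ends.

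### B.1 Revealing one edge

We explore $G$ from one or two roots. Let $F$ be the set of edges revealed so far. The roots and the ends of these edges are *old*, and the other vertices are *new*. Each old vertex has $s$ *ports*. Every revealed edge leaving it occupies one port, and the rest are *free*.

To *query* a free port at $x$ is to reveal a uniformly random unrevealed edge leaving $x$, which then occupies that port. The other end of this edge is the *answer*. In RMG⁺(s) the answers are independent and uniform. In the other models, a given sequence of answers is equally likely for all graphs containing $F$, so $G$ remains uniform among those graphs.

**Lemma 3** *Condition on $F$, let $h\ge1$ be the number of new vertices, and query a free port at $x$.*

*(a) Each vertex is the answer with probability at most $1/h$.*

*(b) Suppose $h\ge0.9n$. If $w\ne x$ is entered by exactly one revealed edge $yw$, and $y\ne x$, then $w$ is the answer with probability at least $1/(6n)$.*

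**Proof** In RMG⁺(s) and RSG⁺(s), the answer is uniform on a set that contains all new vertices and every $w$ as in (b). Both claims follow. In RDG(s) and RG(s), the probability of the answer $w$ is

$$q(w)=\Pr[xw\in G\setminus F]$$

divided by the number of free ports at $x$.

(a) Fix a new vertex $z$ and a vertex $w\ne z$ with $xw\notin F$. In RG(s) we also assume $w\neq x$, since $q(x)=0$ there. Let $X$ be the set of vertices with an edge to exactly one of $w$ and $z$, leaving out $w$ and $z$ themselves in RG(s). As $w$ and $z$ have equal in-degrees, half of $X$ points to each. Write $|X|=2r$.

Condition on $X$ and on all edges other than those from $X$ to $\{w,z\}$. Every division of $X$ into two halves gives a graph of the model. Since $z$ is new, containing $F$ only requires that certain vertices of $X\setminus\{x\}$, say $j$ of them, point to $w$. The division is uniform subject to this. If $x\in X$, the odds of $xw$ against $xz$ are therefore

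$$(r-j):r.\tag{2}$$

If $x\notin X$, both edges are present or neither is. Hence $q(w)\le q(z)$. Every new vertex is thus a most likely answer, and its probability lies between $1/n$ and $1/h$. This proves (a), for any set $F$ of prescribed edges.

(b) Now $j\le1$, so the ratio in (2) is at least $1/2$ unless $X=\{x,y\}$. Consequently

$$q(w)\ \ge\ \tfrac12\,q(z)\,\Pr\big[X\ne\{x,y\}\ \big|\ xz\in G\big].$$

Given $xz\in G$, reveal a uniformly random further edge $x'z$ entering $z$. The graph stays uniform among those containing the revealed edges, and at least $h-2$ vertices are still new.

Suppose $X=\{x,y\}$. Then $y$ does not point to $z$, so $x'\notin X$. Hence either $x'w$ is an unrevealed edge, or the model is RG(s) and $x'=w$. By (a), applied at $x'$ and at $z$ respectively, these events have total probability at most $(s+1)/(h-2)\le2/3$. Thus $q(w)\ge q(z)/6$, and $z$ is the answer with probability at least $1/n$. ■

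### B.2 The birthday argument

Fix distinct roots $u,v$ and put $m=\lceil n^{0.51}\rceil$. Call a query a *repeat* if its answer is old. A repeat occupies the queried port and, in RG(s) only, one more free port. Any other query opens $b$ free ports at a new vertex, where $b=s-1$ in RG(s) and $b=s$ otherwise. In all cases

$$b\ge2\qquad\text{and}\qquad0.9\,b\ge s^{0.53},$$

the closest instance being $1.8>3^{0.53}$.

We make $O(m\log n)$ queries in total. By Lemma 3(a), each is a repeat with conditional probability at most $n^{-0.4}$, and with conditional probability $O(1/n)$ if it is among the first $O(1)$. In a batch of at most $2a$ queries, with $a\ge150$, a union bound gives

$$\Pr[\text{at least }a/20\text{ repeats}]\le2^{2a}n^{-0.02a}=O(n^{-3}).\tag{3}$$

An *$(i,a)$-front* consists of $2a$ distinct free ports, $a$ red and $a$ blue. Each red port must lie at the end of a revealed walk of length exactly $i$ from $u$, and each blue port at the end of such a walk from $v$.

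**Stage 1: Starting.** If $s\ge150$, the ports at $u$ and $v$ provide a $(0,\min(s,m))$-front. If $s<150$, we build a $(1000,150)$-front as follows.

Let $\mathcal B$ be the event that $G$ has a nonempty closed set of at most 1001 vertices. An exploration from a single vertex of such a set runs out of free ports within $O(1)$ queries. This requires at least two repeats, because the number of free ports starts at $s$, rises at each non-repeat, and falls by less than $s$ at each repeat. Hence $\Pr[\mathcal B]\le n\cdot O(n^{-2})=o(1)$. The event $\mathcal B$ does not depend on $u$ and $v$. For $s\ge150$ we take it to be empty.

Make 500 queries at ports reachable from $u$ along revealed edges, and then 500 at ports reachable from $v$. Outside $\mathcal B$, a suitable port always exists. This whole stage makes $O(1)$ queries, so it has at most two repeats, except with probability $O(n^{-3})$.

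A non-repeat never lowers the number of free ports reachable from a root, and it raises that number when made on that root's behalf. Each root therefore reaches at least 400 free ports. Color 200 of those reached from $u$ red, and 200 different ones reached from $v$ blue.

Each colored port lies at the end of a revealed walk of length at most 1000 from its root. Extend each walk to length exactly 1000 by repeatedly querying its colored port and passing the color to a free port of the answer. Discard the walk if a repeat occupies its port. At most four walks are discarded, which leaves the required front.

**Stage 2: Growing.** Given an $(i,a)$-front with $a\ge150$, query its ports in turn, skipping any that have become occupied. Each port yields $b$ free ports one step further from its root, unless a repeat occupies that port or one of those $b$. A repeat thus spoils at most two of the original ports. By (3), except with probability $O(n^{-3})$, at least $0.9a$ ports of each color are unspoiled. We keep an $(i+1,\min(m,\lceil0.9ba\rceil))$-front.

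Do this $j=\lfloor0.97\log_s n\rfloor$ times. The initial size is at least $\min(s,m)$, and

$$s\,(0.9b)^j\ge s^{0.53(j+1)}\ge n^{0.514}\ge m.$$

We therefore obtain an $(L-1,m)$-front, where $L-1=j$ if $s\ge150$ and $L-1=j+1000$ otherwise. In both cases $s^{L-1}=O(n^{0.97})$.

**Stage 3: Meeting.** Query the red ports, again skipping occupied ones. By (3), except with probability $O(n^{-3})$, at least $m/2$ blue ports remain free and we discover a set $T$ of at least $m/2$ vertices, each entered by exactly one revealed edge. Every vertex of $T$ ends a walk of length $L$ from $u$, and none carries a blue port.

If a vertex with a blue port already has a revealed edge into $T$, then $u$ and $v$ meet at time $L$. Otherwise, query free blue ports until an answer lies in $T$. Each query occupies at most two ports, so at least $m/4$ queries are available. Until $T$ is hit, Lemma 3(b) applies to all its vertices, so each query hits $T$ with conditional probability at least $m/(12n)$. All of them miss with probability at most

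$$\exp\big(-m^2/(48n)\big)\le\exp\big(-n^{0.02}/48\big).$$

**Conclusion.** The probability that $\mathcal B$ does not occur and $u,v$ fail to meet at time $L$ is $O(n^{-3}\log n)$. Summing over all pairs and adding $\Pr[\mathcal B]$ gives $o(1)$. ■

## Appendix C Proof of Lemma 2

(a) For $1\le a\le n/2$, let $c=\lfloor\min(sa/10,\,n/2)\rfloor$, so that $a\le c\le n/2$ and $sa\ge10c$. The probability that some $a$ vertices have all their out-neighbors in some set of $c$ vertices is at most

$$\binom na\binom nc\Big(\frac c{n-1}\Big)^{sa}\le\Big(\frac{en}c\Big)^{2c}\Big(\frac c{n-1}\Big)^{10c}=O\Big(\big[e^2(c/n)^8\big]^c\Big)=O\big(8^{-c}(c/n)^2\big)=O(n^{-2}).$$

Here we used $e^2(c/n)^6\le1/8$. Now sum over $a$, and note that $s/10\ge\sqrt s$. With high probability, every nonempty set of $a\le n/2$ vertices has more than $\min(a\sqrt s,\,n/2)$ out-neighbors. A ball therefore grows by a factor of at least $\sqrt s$ per step until its size exceeds $n/2$. This takes at most $R$ steps.

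(b) Fix distinct vertices $x,y_1,\dots,y_R$. Run breadth-first search from $x$, stopping once the out-edges of $\lceil n/2\rceil$ vertices have been revealed. Call the tuple *hidden* if the search gets that far without seeing any $y_i$, and $y_1\to\dots\to y_R$ is a path.

Until some $y_i$ is seen, each revealed edge hits one of them with conditional probability at least $R/n$. If none is seen, their out-edges are still unrevealed and independent. The tuple is thus hidden with probability at most $e^{-sR/2}(s/(n-1))^{R-1}$. There are at most $n(n-1)^R$ tuples, so the expected number of hidden ones is at most

$$n^2\big(se^{-s/2}\big)^R\le n^2s^{-2R}\le n^{-2}.$$

When (a) holds, the search always gets that far, and it sees only vertices within distance $R+1$ of $x$. The last $R$ vertices of a shortest path of length $2R+1$ from $x$ would then give a hidden tuple. With high probability, no such path exists. ■
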